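# Counting the Interaction Functions behind a Causal Independence Table

Claude

*Autonomous unpublished manuscript*

**Abstract**

A causal independence model generates a conditional probability table from a Boolean interaction function and one parameter per cause. We ask how far the table determines the function. Variables are binary, absent causes do not contribute, the parameters are positive but unknown, and tables are compared exactly. We prove that the largest number of functions of $n$ causes sharing one table is $2^{n-o(n)}$, and never exceeds $2^n/(n+1)$. Qualitative knowledge removes this freedom. If all causes outside a given set of $m\ge1$ causes have an unambiguous influence, whatever the parameter values, then at most $2^{m-1}$ functions remain, independently of $n$; there are tables for which $2^{m-o(m)}$ do remain. For functions built from binary operators with each cause used once, we determine all alternatives: they arise by exchanging OR and exclusive OR.

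*Keywords & Phrases:* Bayesian networks, causal independence, qualitative reasoning, identifiability, Boolean functions.

## 1 Introduction

The probability tables of a Bayesian network grow exponentially with the number of parents of a variable [11]. Causal independence is a standard remedy [6]. Each cause activates a mechanism of its own with some probability, and a deterministic interaction function combines the mechanisms into the effect.

Lucas [10] proposed to choose this function from a wide range of Boolean functions, guided by the signs of qualitative probabilistic networks [14]. He derived these signs, forming the so-called QC patterns, for the exact and threshold functions and for chains of binary operators. The analysis was later extended to arbitrary Boolean functions [4]. In this approach the function is a statement about the domain: it says, for instance, whether two drugs complement or cancel each other.

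The mechanisms, however, are hidden. Even unlimited experiments on the causes reveal only the table. One may therefore wonder whether two different statements about the domain can produce exactly the same table, and if so, how many can.

The aim of this paper is to answer this question for the models of [10]. Every symmetric function, and every chain of a single operator, turns out to be determined by its table. In general this fails badly: one table on $n$ causes can be shared by $2^{n-o(n)}$ functions, and this is the correct exponential order. The failure is controlled by the ambiguous signs in the QC pattern. Confining them to a given set of $m\ge1$ causes leaves at most $2^{m-1}$ functions, however many other causes there are.

Section 2 introduces the models and a running example. Section 3 contains the upper bounds, a construction that matches their exponential order, and the analysis of decomposable functions. Section 4 collects the results, and Section 5 relates them to earlier work.

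## 2 Preliminaries

### 2.1 Causal independence

We consider binary causes $C_1,\dots,C_n$, intermediate variables $I_1,\dots,I_n$ and an effect $E=f(I_1,\dots,I_n)$. Given the causes, the $I_k$ are independent, and $I_k$ depends on $C_k$ only, with

$$\Pr(i_k\mid c_k)=p_k\in(0,1],\qquad \Pr(i_k\mid\bar c_k)=0 .$$

Truth values are written as 0 and 1, and a truth assignment is identified with the subset of $[n]=\{1,\dots,n\}$ on which it is true. The *table* $t$ of the model assigns to $S\subseteq[n]$ the probability of the effect when exactly the causes in $S$ are present.

A function $f$ is *compatible* with $t$ if it generates $t$ for some $p$. Two functions are *indistinguishable* if they are compatible with a common table. A function is *identifiable* if it is indistinguishable only from itself.

As a running example, we extend the antibiotics example of [10], using illustrative numbers. Let $C_1$ state that the infecting organism is susceptible, and let $C_2$ and $C_3$ be the administration of two drugs. With $\oplus$ denoting exclusive OR, consider the models

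$$I_1\wedge(I_2\vee I_3),\quad p=(\tfrac12,1,1),\qquad\text{and}\qquad I_1\wedge(I_2\oplus I_3),\quad p=(1,\tfrac12,\tfrac12).$$

In the first, the drugs always reach the organism, which responds half of the time. In the second, each drug reaches it half of the time, and the drugs cancel each other. Both tables equal $\frac12$ if $C_1$ and at least one drug are present, and 0 otherwise. Yet guaranteeing the delivery of both drugs changes nothing in the first model and abolishes the effect in the second.

### 2.2 Boolean functions as polynomials

Every real function $u$ on the subsets of $[n]$ has unique coefficients $\hat u(R)$ with

$$u(S)=\sum_{R\subseteq S}\hat u(R).$$

The coefficient $\hat u(R)$ depends only on the values of $u$ on subsets of $R$, and $u(R)$ enters it with weight 1. The *terms* of $u$ are the nonempty sets $R$ with $\hat u(R)\ne0$.

For a Boolean function $f$ we write $F(x)=\sum_R\hat f(R)x^R$, where $x^R=\prod_{k\in R}x_k$. This is the unique multilinear polynomial that agrees with $f$ on $\{0,1\}^n$; likewise $G$ belongs to $g$. Products of vectors, such as $\lambda x$, are taken coordinatewise. By independence, the polynomial of the table is $F(px)$, that is,

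$$\hat t(R)=\hat f(R)\,p^R. \tag{1}$$

Hence all functions compatible with $t$ have the same value at $\emptyset$, the same terms, and coefficients of the same signs.

**Lemma 1** *Functions $f$ and $g$ are indistinguishable if and only if $G(x)=F(\lambda x)$ for some $\lambda\in(0,\infty)^n$. This is an equivalence relation, and all members of an equivalence class are compatible with one table.*

**Proof:** If $F(px)=G(qx)$, take $\lambda=p/q$. Conversely, suppose that $F_j(x)=F(\lambda^{(j)}x)$ for finitely many $j$. For small $\varepsilon>0$, the vectors $p^{(j)}=\varepsilon/\lambda^{(j)}$ lie in $(0,1)^n$, and $F_j(p^{(j)}x)=F(\varepsilon x)$ for every $j$. □

The proof shows that it is immaterial whether $p_k=1$ is allowed.

### 2.3 Qualitative influences

The qualitative influence of $C_k$ on $E$ is determined by the signs of the differences

$$t(S\cup\{k\})-t(S)=p_k\,\mathbb E\bigl[f(R\cup\{k\})-f(R)\bigr],\qquad k\notin S, \tag{2}$$

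where $R$ is the random set of intermediate variables activated by the causes in $S$. Letting $p$ tend to $(1,\dots,1)$, we see that the influence is positive for all parameter values exactly when $f$ is increasing in argument $k$. It is negative for all parameter values exactly when $f$ is decreasing in $k$. Both notions are meant in the weak sense.

If neither holds, the QC pattern of $f$ has the sign '?' for this influence, and we call cause $k$ *ambiguous* for $f$. Ambiguity is thus a property of the function, not of a particular table. In the example, the first function has no ambiguous cause, whereas both drugs are ambiguous for the second.

**Lemma 2** *If cause $k$ is unambiguous for two indistinguishable functions, then both are increasing in $k$ or both are decreasing in $k$.*

**Proof:** If one is increasing and the other decreasing, then all differences (2) vanish for their common table. So no term contains $k$, and neither function depends on $k$. □

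## 3 Analysis of compatible interaction functions

### 3.1 A bound in the number of causes

Fix a table $t$, and let $\mathcal G$ be a nonempty set of functions compatible with it. Call a term $R$ *settled* in $\mathcal G$ if $\hat f(R)$ is the same for all $f\in\mathcal G$. For $w\in\mathbb R^n$ put $w(R)=\sum_{k\in R}w_k$, and define the vector space

$$W(\mathcal G)=\{w\in\mathbb R^n : w(R)=0\text{ for every term $R$ settled in }\mathcal G\}.$$

Both upper bounds rest on the following way of splitting $\mathcal G$.

**Lemma 3** *Let $|\mathcal G|\ge2$, let $S$ be an inclusion-minimal set on which the members of $\mathcal G$ do not all agree, and let $\mathcal G_b=\{f\in\mathcal G:f(S)=b\}$ for $b=0,1$. Then:*

1. *$S$ is a term, and all terms properly contained in $S$ are settled in $\mathcal G$;*
2. *$w(S)\ne0$ for some $w\in W(\mathcal G)$;*
3. *$W(\mathcal G_b)\subseteq\{w\in W(\mathcal G):w(S)=0\}$ for $b=0,1$.*

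**Proof:** The members of $\mathcal G$ agree on the proper subsets of $S$, and so do their coefficients. Also $S\neq\emptyset$. For $f\in\mathcal G_1$ and $g\in\mathcal G_0$ we have $\hat f(S)=\hat g(S)+1$. These numbers have the same sign, so neither is zero. This proves the first claim. Moreover, $S$ is settled in each $\mathcal G_b$, as is every term settled in $\mathcal G$, which proves the third.

Let $p$ and $q$ be parameter vectors with which $f$ and $g$ generate $t$, and put $w_k=\log(p_k/q_k)$. By (1), $w(R)=\log(\hat g(R)/\hat f(R))$ for every term $R$. So $w\in W(\mathcal G)$ and $w(S)\ne0$. □

A term is *irreducible* if it is not the union of the terms properly contained in it. The *rank* of a family of sets is the dimension of the real span of their indicator vectors.

**Proposition 1** *Let the terms of $t$ have rank $r$, and its irreducible terms rank $\rho$. Then the number of functions compatible with $t$ is at most*

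$$2^{r-\rho}\le\frac{2^n}{n+1}.$$

**Proof:** Every $W(\mathcal G)$ contains the $(n-r)$-dimensional space of vectors that vanish on all terms. By Lemma 3, both parts of a split have a space of strictly smaller dimension. Induction on $|\mathcal G|$ gives

$$|\mathcal G|\le2^{\dim W(\mathcal G)-(n-r)}.$$

Let $R$ be irreducible, and let $R'\subsetneq R$ be the possibly empty union of the terms properly contained in it. For every compatible $f$ we have $\hat f(R)=f(R)-f(R')$. So $\hat f(R)$ is $1$ or $-1$, according to the sign of $\hat t(R)$. Irreducible terms are therefore always settled. It follows that $\dim W(\mathcal G)\le n-\rho$, and $|\mathcal G|\le 2^{r-\rho}$.

Now choose $\rho$ irreducible terms whose indicator vectors span those of all irreducible terms. Knowing which of these $\rho$ sets contain a cause $k$ determines which irreducible terms contain $k$. It then determines which terms contain $k$, since every term is a union of irreducible terms. A cause lying in none of the $\rho$ sets lies in no term. Hence the incidence matrix of terms and causes has at most $2^\rho-1$ distinct nonzero columns, and $r\le2^\rho-1$. We conclude that $2^{r-\rho}\le2^r/(r+1)\le2^n/(n+1)$. □

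In particular, a function with $r=\rho$ is identifiable. This covers two large families.

**Proposition 2** *Every symmetric function is identifiable. Among all Boolean functions of $n$ arguments, the fraction that is not identifiable is at most $n(3/4)^{n-1}$.*

**Proof:** Constant functions have no terms. Let $f$ be symmetric and not constant, and let $j$ be the least size of a set on which $f$ differs from $f(\emptyset)$. All sets of size $j$ are irreducible terms. If $j<n$, they have rank $n$; if $j=n$, there is no other term. In both cases $r=\rho$.

Next, choose $f$ uniformly at random. For a fixed $k$, with probability $1-(3/4)^{n-1}$ there is an $l\ne k$ with $f(\{l\})\ne f(\emptyset)$ and $f(\{k,l\})\ne f(\{l\})$. In that event $\{l\}$ is an irreducible term, and so is $\{k\}$ or $\{k,l\}$. The $k$-th unit vector then lies in the span of the irreducible terms. If this happens for all $k$, then $\rho=n$. □

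In the example, the terms are $\{1,2\}$, $\{1,3\}$ and $\{1,2,3\}$, so $r=3$ and $\rho=2$. The two functions given are thus the only ones compatible with the table, and they attain the bound $2^n/(n+1)$.

### 3.2 A bound in the number of ambiguous influences

We next show that the unambiguous causes can be left out of the count. The key step extends to real arguments the classical fact that every implicant of a monotone function meets every implicate (cf. [3]).

**Lemma 4** *Let $M\subseteq[n]$, and let $f$ and $g$ be monotone in the same direction in each argument outside $M$. Suppose that $G(x)=F(\lambda x)$ with $\lambda\in(0,\infty)^n$, where $\lambda_k\ne1$ for at most one $k\in M$. Then $f=g$.*

**Proof:** The hypotheses are preserved when an argument with $\lambda_k=1$ is fixed to a truth value. We may thus assume that $M=\{z\}$, adding a dummy argument if necessary. We write argument $z$ first.

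Fix truth values $y$ for the other arguments. Let $A$ consist of the arguments at which $y$ has the value favouring the effect: 1 for an increasing argument and 0 for a decreasing one. For an argument that is both, fix either direction. Let $B$ consist of the remaining arguments other than $z$.

Let $s\in\{0,1\}$. If $f(s,y)=1$, then no change of the values in $B$ makes $f$ false. By multilinearity, $F(s,y_A,\cdot)$ is identically 1 on $\mathbb R^B$. Similarly, if $g(s,y)=0$, then $G(s,\cdot,y_B)$ is identically 0, and so is $F(\lambda_zs,\cdot,\lambda_By_B)$. The affine function of one real variable

$$h(\xi)=F(\xi,\,y_A,\,\lambda_By_B)$$

therefore satisfies

$$f(s,y)=1\ \Rightarrow\ h(s)=1,\qquad g(s,y)=0\ \Rightarrow\ h(\lambda_zs)=0. \tag{3}$$

For $s=0$, this excludes that $f(0,y)=1$ and $g(0,y)=0$. The hypotheses are symmetric in $f$ and $g$, so $f(0,y)=g(0,y)$. By (3), $h(0)$ equals this common value.

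Suppose that $f(1,y)=1$ and $g(1,y)=0$. Then $h(1)=1$ and $h(\lambda_z)=0$, so $h$ is not constant, and hence injective. But $h(0)$ equals $h(1)$ or $h(\lambda_z)$, a contradiction. By symmetry, $f(1,y)=g(1,y)$. □

**Proposition 3** *Let $t$ be a table and $M$ a set of $m$ causes. The number of functions compatible with $t$ whose ambiguous causes all lie in $M$ is at most $\max\{1,2^{m-1}\}$.*

**Proof:** Let $\mathcal G$ be any set of such functions with $|\mathcal G|\ge2$, and split it at $S$ as in Lemma 3. We claim:

$$\text{if $w\in W(\mathcal G)$ has at most one nonzero coordinate in $M$, then } w(S)=0. \tag{4}$$

Suppose that $w(S)\ne0$, and take $f\in\mathcal G_1$ and $g\in\mathcal G_0$. As $\hat g(S)/\hat f(S)$ is positive, there is a real $\tau$ with $\exp(\tau w(S))=\hat g(S)/\hat f(S)$. Put $\lambda_k=\exp(\tau w_k)$. Every term $R\subsetneq S$ is settled, so $\lambda^R=1$ and $\hat f(R)=\hat g(R)$. Thus $\hat g(R)=\lambda^R\hat f(R)$ for all $R\subseteq S$.

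Now set all arguments outside $S$ to 0. By Lemma 2, the resulting restrictions of $f$ and $g$ satisfy the hypotheses of Lemma 4. They are therefore equal, contradicting $f(S)\ne g(S)$. This proves (4).

Let $\pi$ be the projection of $\mathbb R^n$ onto the coordinates in $M$, and put $d(\mathcal G)=\dim\pi W(\mathcal G)$. By (4), for $w\in W(\mathcal G)$ the number $w(S)$ depends only on $\pi w$. It thus defines a linear functional on $\pi W(\mathcal G)$. By Lemma 3, this functional is nonzero and vanishes on $\pi W(\mathcal G_0)$ and $\pi W(\mathcal G_1)$. Hence $d(\mathcal G_b)\le d(\mathcal G)-1$, and induction gives $|\mathcal G|\le2^{d(\mathcal G)}$.

Finally, if $\pi W(\mathcal G)$ were all of $\mathbb R^M$, then by (4) the functional would vanish on every unit vector, and so be zero. Therefore $d(\mathcal G)\le m-1$. In particular, $|\mathcal G|\ge2$ is impossible for $m\le1$. □

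The case without ambiguous causes survives when absent causes may contribute to the effect.

**Proposition 4** *Allow $\Pr(i_k\mid\bar c_k)=a_k$ and $\Pr(i_k\mid c_k)=b_k$, with unknown $0\le a_k<b_k\le1$. Then every table is still generated by at most one function without ambiguous causes.*

**Proof:** The polynomial of the table is now $F(a+(b-a)x)$. It involves $x_k$ exactly when $F$ does, and (2) holds with $b_k-a_k$ in place of $p_k$ and with $R$ the random set of true intermediate variables other than $I_k$. So Lemma 2 remains valid.

Two functions with the same table satisfy $G(x)=F(\alpha+\lambda x)$ for some real $\alpha$ and positive $\lambda$. Suppose that neither has an ambiguous cause, and that $f(y)=1$ and $g(y)=0$. With $A$ and $B$ as in Lemma 4, the value $F(y_A,\alpha_B+\lambda_By_B)$ would be both 1 and 0. □

In the example, knowing that one of the two drugs can never be harmful, however it is delivered, leaves only the first model. No such knowledge about the other drug is needed.

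### 3.3 Tables with many compatible functions

To approach the upper bounds, we need many Boolean functions whose coefficients have the same signs and whose terms can be rescaled independently. Both properties are supplied by the subspaces of $V=\mathbb F_2^d$, with $d\ge2$.

Let $Q$ be a family of proper subspaces of $V$ that is closed under taking subspaces and contains all $2^d$ subspaces of dimension at most 1. Put $L=Q\cup\{V\}$. We take one cause for each member of $Q$, so that $n=|Q|$. For $S\subseteq Q$ and $A\in L$, define

$$\kappa(S)=\bigcap_{B\in Q\setminus S}B\ \in L,\qquad T_A=\{B\in Q:A\not\subseteq B\},$$

where the empty intersection is $V$. Then $T_A\subseteq S$ if and only if $A\subseteq\kappa(S)$, and $\kappa(T_A)=A$.

Each $\varphi:L\to\{0,1\}$ gives an interaction function $f_\varphi(S)=\varphi(\kappa(S))$. Different $\varphi$ give different functions, since $\kappa$ is onto. Define the numbers $c_\varphi(A)$ by

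$$\varphi(A)=\sum_{B\in L,\ B\subseteq A}c_\varphi(B).$$

**Lemma 5** *If $\varphi(0)=\psi(0)$, and $c_\varphi(A)$ and $c_\psi(A)$ have the same sign for every $A\in L$, then $f_\varphi$ and $f_\psi$ are indistinguishable.*

**Proof:** We have $f_\varphi(S)=\sum_{A:\,T_A\subseteq S}c_\varphi(A)$, so the polynomial of $f_\varphi$ is $\sum_{A\in L}c_\varphi(A)x^{T_A}$. Note that $T_0=\emptyset$ and $T_V=Q$.

The span of the indicator vectors of the $n$ sets $T_A$, $A\ne0$, contains the all-ones vector. By complementation, it contains the indicator vector of $\{B\in Q:A\subseteq B\}$ for every $A\in Q$. When $Q$ is ordered by dimension, the latter vectors form a unitriangular matrix. Hence the former $n$ vectors are linearly independent.

So there is a $w\in\mathbb R^n$ with $w(T_A)=\log(c_\psi(A)/c_\varphi(A))$ whenever $A\ne0$ and $c_\varphi(A)\ne0$. Apply Lemma 1 with $\lambda_k=\exp(w_k)$. □

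Call $\varphi$ *admissible* if $\varphi(0)=0$ and $\varphi(A)=1$ for all $A$ of dimension 1. There are $2^{n+1-2^d}$ admissible functions. The few prescribed values turn out to fix nearly all signs.

**Lemma 6** *Let $\varphi$ be admissible, and let $A\in L$ have dimension $j\ge1$ and have all its subspaces in $L$. Then $c_\varphi(A)$ has sign $(-1)^{j-1}$.*

**Proof:** The Möbius function of the subspace lattice is $\mu(B,A)=(-1)^{j-i}2^{\binom{j-i}2}$ for $B\subseteq A$ of dimension $i$ [13, Section 3.10]. By Möbius inversion, $c_\varphi(A)=\sum_{B\subseteq A}\mu(B,A)\varphi(B)$. Let $a_i$ be the sum of $|\mu(B,A)|$ over the $i$-dimensional subspaces $B$ of $A$. Admissibility gives

$$(-1)^{j-1}c_\varphi(A)\ \ge\ a_1-\sum_{i=2}^ja_i .$$

The numbers of subspaces of dimensions $i+1$ and $i$ are in the ratio $(2^{j-i}-1)/(2^{i+1}-1)$. Hence, for $1\le i<j$,

$$\frac{a_{i+1}}{a_i}=\frac{2^{j-i}-1}{2^{i+1}-1}\cdot2^{-(j-i-1)}<\frac2{2^{i+1}-1}.$$

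This bound is $\frac23$ for $i=1$ and at most $\frac27$ for $i\ge2$. It follows that $\sum_{i\ge2}a_i\le\frac23\cdot\frac75\,a_1<a_1$. □

**Proposition 5** *For every $n\ge2$ there is a table on $n$ causes with at least*

$$2^{\,n-1-4^{1+\sqrt{\log_2n}}}$$

*compatible functions, all increasing in one and the same cause.*

**Proof:** Let $d$ be the least positive integer with $\lfloor d^2/4\rfloor\ge\log_2n$. Then $d\ge2$ and

$$(d-2)^2/4\le\lfloor(d-1)^2/4\rfloor<\log_2n,$$

so that $2^d<4^{1+\sqrt{\log_2n}}$. If $n<2^d$, the asserted number is below 1, and a constant table will do.

Otherwise, note that $V$ has at least $2^{\lfloor d^2/4\rfloor}\ge n$ subspaces of dimension $\lfloor d/2\rfloor$, as is seen by counting graphs of linear maps. List the proper subspaces by increasing dimension, and let $Q$ consist of the first $n$. This family has the required properties.

By Lemma 6, all admissible $\varphi$ give the same signs on $Q$. At least a third of them also give the same sign at $V$. By Lemmas 5 and 1, at least $2^{n+1-2^d}/3>2^{n-1-2^d}$ functions share one table.

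If the cause indexed by the zero subspace is not in $S$, then $\kappa(S)=0$ and $f_\varphi(S)=0$. So all these functions are increasing in that cause. □

If $Q$ consists of all proper subspaces, Lemma 6 applies to $V$ as well, and *all* admissible functions share one table. For $d=2$, these are the conjunctions of one cause with the threshold function "at least two of three" and with the exact function "exactly two of three". For $d=4$, we obtain $2^{51}$ functions of 66 causes.

Compatible functions need not resemble each other locally, as the next result shows.

**Proposition 6** *For every $s\ge1$ there is a table on $2^{O(s^2)}$ causes, $s$ of them designated, with the following property. Every Boolean function of the $s$ designated arguments is obtained from some compatible function by setting all other arguments to true.*

**Proof:** Take $d=s+2$, and let $Q$ consist of all proper subspaces; there are at most $2^{d^2}$. Designate the hyperplanes $H_k=\{v\in V:v_k=0\}$, $k=1,\dots,s$. If the false arguments are exactly the $H_k$ with $k\in J\subseteq[s]$, then $f_\varphi$ takes the value $\varphi(\bigcap_{k\in J}H_k)$. These $2^s$ intersections are distinct and have dimension at least 2. An admissible $\varphi$ can thus be prescribed freely on them. □

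### 3.4 Decomposable interaction functions

Finally, we consider functions given by a formula in which each argument occurs once, and in which every node is a binary operator depending on both its operands. The operators may differ from node to node, and any bracketing is allowed.

Such a formula can be *normalised* by negating every subformula that is true at $\emptyset$ and compensating at its parent. Every node then becomes one of five operators. We list them with their polynomials:

| Operator | $\wedge$ | $>$ | $<$ | $\vee$ | $\oplus$ |
|---|---|---|---|---|---|
| Polynomial | $xy$ | $x(1-y)$ | $(1-x)y$ | $x+y-xy$ | $x+y-2xy$ |

Negating the whole formula does not affect the problem, since $f$ and $g$ are indistinguishable exactly when $\neg f$ and $\neg g$ are. We put $u(\vee)=1$ and $u(\oplus)=2$.

**Proposition 7** *Let $f$ be given by a normalised formula. A Boolean function $g$ is indistinguishable from $f$ if and only if it is obtained by exchanging $\vee$ and $\oplus$ at some nodes, in such a way that the following system has a solution in positive numbers $\beta_v$, one for each node or leaf $v$. At the root, $\beta_v=1$. At a node $v$ with left child $l$ and right child $r$:*

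- *for $\wedge$: $\beta_v=\beta_l\beta_r$;*
- *for $>$: $\beta_l=\beta_v$ and $\beta_r=1$;*
- *for $<$: $\beta_l=1$ and $\beta_r=\beta_v$;*
- *for $\vee$ or $\oplus$: $\beta_l=\beta_r=\beta_v=u'/u$, where $u$ belongs to the operator of $v$ in $f$, and $u'$ to that in $g$.*

**Proof:** Let $F_v$ be the polynomial of the subformula of $f$ at $v$. Given a solution, let $\lambda_k$ be the number at leaf $k$. Induction from the leaves gives $F_v(\lambda x)=\beta_vG_v(x)$, where $G_v$ belongs to the corresponding subformula of $g$. At the root, Lemma 1 applies.

Conversely, let $G(x)=F(\lambda x)$. We show, from the root downwards, that $F_v(\lambda x)=\beta_vG_v(x)$ for some $\beta_v>0$ and some polynomial $G_v$ of a Boolean function. Suppose this holds at $v$, and put $X=F_l(\lambda x)$ and $Y=F_r(\lambda x)$. These polynomials have disjoint variables and vanish at the origin. Each is positive at some Boolean point, namely at a minimal term.

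*Case $\vee$ or $\oplus$.* Here $X+Y-uXY=\beta_vG_v$. Setting the variables of one operand to 0 gives $X=\beta_vG_l$ and $Y=\beta_vG_r$, with $G_l$ and $G_r$ Boolean. Thus $G_v=G_l+G_r-u\beta_vG_lG_r$. At a point where $G_l=G_r=1$, we find that $u'=u\beta_v$ is 1 or 2.

*Case $>$.* Here $X(1-Y)=\beta_vG_v$. Setting the variables of $Y$ to 0 gives $X=\beta_vG_l$. Fixing a point where $G_l=1$ shows that $G_r=Y$ is Boolean. Thus $G_v=G_l(1-G_r)$. The case $<$ is symmetric.

*Case $\wedge$.* Here $XY=\beta_vG_v$. Fixing a Boolean point where $Y>0$ gives $X=\beta_lG_l$, with $\beta_l>0$ and $G_l$ Boolean. Likewise $Y=\beta_rG_r$. At a point where $G_l=G_r=1$, the positive number $\beta_l\beta_r/\beta_v$ is a value of $G_v$, and so equals 1. Thus $G_v=G_lG_r$.

At leaf $k$, the identity $\lambda_kx_k=\beta_vG_v$ forces $G_v=x_k$. □

If the normalised formula contains neither $\vee$ nor $\oplus$, there is nothing to exchange. If it contains no $\wedge$, then $\beta_v=1$ throughout, and no exchange is possible. In both cases the function is identifiable. This settles the operator chains of [10].

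**Proposition 8** *Every left-associated or right-associated chain $I_1\odot\dots\odot I_n$ of a single binary Boolean operator is identifiable.*

**Proof:** An operator that ignores an operand yields a constant or a literal, for which $r=\rho$ in Proposition 1. Exclusive OR and bi-implication normalise to formulas containing only $\oplus$.

Each of the other eight operators takes one of its values at a single pair of truth values. After normalisation, a node is $\wedge$ if this pair has become $(1,1)$, and $\vee$ if it has become $(0,0)$; it is never $\oplus$. In a chain, the operand on one fixed side is always a variable, which normalisation leaves unchanged. That coordinate of the pair is therefore the same at all nodes, so $\wedge$ and $\vee$ cannot both occur. □

The running example mixes two operators. Its exchange has $\beta=2$ at the disjunction, which is compensated by $\beta=\frac12$ at $I_1$. More generally, the conjunction of one variable with $s$ disjoint two-argument disjunctions admits all $2^s$ exchanges.

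## 4 The extent of non-identifiability

Let $N(n)$ be the largest number of functions compatible with a table on $n$ causes. Propositions 1 and 5 give, for $n\ge2$,

$$n-1-4^{1+\sqrt{\log_2n}}\ \le\ \log_2N(n)\ \le\ n-\log_2(n+1).$$

The first bound in Proposition 1 is a power of two. Together with the conjunctions just described, this shows that $N(1),\dots,N(5)$ equal $1,1,2,2,4$.

Let $N^{?}(m)$ be the largest number of functions compatible with one table whose ambiguous causes lie in a common set of size $m$, the total number of causes being unrestricted. Proposition 3, and Proposition 5 with $n=m+1$, give for $m\ge1$

$$m-4^{1+\sqrt{\log_2(m+1)}}\ \le\ \log_2N^{?}(m)\ \le\ m-1 .$$

Moreover, $N^{?}(0)=N^{?}(1)=1$ and $N^{?}(2)=2$.

The subtracted terms in both lower bounds grow more slowly than any positive power of $n$ or $m$. In the worst case, therefore, the table leaves asymptotically one bit of the interaction function undetermined for each cause whose influence may be ambiguous. The other causes add nothing to the upper bound.

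## 5 Conclusions and further research

The QC patterns of Lucas [10], and their generalisation by Van Gerven, Lucas and Van der Weide [4], lead from an interaction function to properties of its tables. We have studied the reverse direction. Qualitative signs turn out to supply information that even an exact table can lack, and fixing all influence signs, or all but one, determines the function among those compatible with the table.

Identifiability has been studied before for models with a prescribed type of interaction, such as noisy-OR networks with latent confounding [7] and Boolean factor models [9]. Closer in spirit, Lee and Spekkens [8] sort functional causal structures with two observed binary variables into observational equivalence classes. In learning with attribute noise, unknown noise rates can make the target function unidentifiable [5], and exponentially long lists of candidates can be necessary [2]. Those constructions exploit an unknown distribution of the inputs, whereas here the response to every configuration of causes is known. We are not aware of earlier bounds on $N(n)$ or $N^{?}(m)$.

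Two ingredients have well-known precedents. The running example rests on the fact that the parity of a random subset of a nonempty set is unbiased, as used by Razborov [12] to approximate OR. Expressing the coefficients of a Boolean function through the Möbius function of a lattice is a standard technique; see, for example, [1].

Several questions remain. We have not determined the order of $n-\log_2N(n)$, which lies between $\log_2 n$ and $2^{O(\sqrt{\log n})}$. The parameters in Proposition 5 may be very small, and we do not know how the count changes when they are bounded below. Finally, when absent causes may contribute, Proposition 4 covers only functions without ambiguous causes. It is open whether the number of compatible functions is then still bounded in terms of $m$ alone.
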